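\documentclass[final,3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\Proj}{\mathcal{P}}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof for Distributed Load Frequency Control\\
with Nonsmooth Strictly Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of the convergence theorem of Wang, Liu, Zhao, Ma and Wei for distributed load frequency control. The setting is theirs: a linearized network, strictly convex costs that may be nonsmooth, and a feasible dispatch problem with load and line limits. From one convexity inequality, we deduce that every trajectory is bounded and approaches the set of equilibria, and that the frequencies, line flows, loads and multipliers converge to an optimal operating point. No invariance principle or analysis of invariant sets is needed. The whole state, including the auxiliary controller variables, converges to one equilibrium if the controller uses a fixed subgradient at each load limit. A two-bus example shows that this condition, which the original statement leaves unspecified, cannot be omitted.
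\end{abstract}

\end{frontmatter}

\section{Introduction}
Controllable loads react quickly and are spread across the grid, which makes them well suited to distributed frequency regulation. Their compensation is often tiered, so the regulation cost has kinks. A controller that follows subgradients of such a cost turns the closed loop into a differential inclusion, whose long-time behavior is harder to analyze than that of a differential equation.

For smooth costs, the network and its load controller are interpreted in \cite{zhao} as a single primal-dual algorithm. Frequency restoration and line limits are added in \cite{mallada}. In \cite{wang}, Wang et al.\ handle nonsmooth costs with the projected output feedback of \cite{zeng}. Their main result, \cite[Theorem 3]{wang}, asserts boundedness and convergence of the closed loop. Its proof expands the derivative of a Lyapunov function term by term and applies an invariance principle for differential inclusions. It then examines the largest weakly invariant set, with four cases for the line multipliers. The later work \cite{splitting} changes to a proximal controller, assumes strong convexity, and also argues by invariance. General saddle flows are treated by invariance in \cite{cherukuri,you} and through maximal monotone operators in \cite{goebel}. Those flows keep the state itself in the constraint set, so the results do not directly cover the controller of \cite{wang}.

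This note proves the theorem for the controller of \cite{wang} under the same assumptions, strict convexity and feasibility. We keep its Lyapunov function, which goes back to \cite{liu,zeng}, but allow any admissible point as its center. Convexity then bounds the derivative by a primal-dual gap. Such inequalities are the classical route to convergence of time averages \cite{nemirovski,niederlander}. Our additional step is to center the function at a cluster point of the trajectory \emph{before} knowing that this point is optimal. This shows that the trajectory stays near the point for arbitrarily long times, which is possible only at a saddle point. The proof ends, as in \cite{wang}, with the argument usually credited to Opial \cite{opial}.

One clause of \cite[Theorem 3]{wang} needs a qualification. The subgradient is written there as $g_j(P_j^l)$ inside a differential inclusion. If $g_j$ is a function of the load, even if only at the two load limits, the theorem holds as stated and we prove all of it. If $g_j$ may be chosen freely at each instant, the claim that the auxiliary variable $d$ converges is false in general, and we prove every other claim.

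Sections 2 and 3 recall the tools, the model and the controller. Section 4 contains the proofs, Section 5 gives the counterexample, and Section 6 summarizes.

\section{Problem Description}
\subsection{Preliminaries and notations}
\subsubsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_E^2=x\T Ex$ for a positive semidefinite matrix $E$, and $\mathbf 1$ for the all-ones vector. For a closed convex set $K$, $\Proj_K$ is the projection and $N_K$ the normal cone. For a finite convex function $f$, $\partial f$ is the subdifferential, which agrees with the Clarke generalized gradient. Cluster points and the symbol $o(1)$ refer to $t\to\infty$.

\subsubsection{Preliminaries}
The convergence proof uses the following textbook facts.
\begin{itemize}
\item[(F1)] The map $\Proj_K$ is $1$-Lipschitz, and $y=\Proj_K(x)$ satisfies $(x-y)\T(y-a)\ge0$ for all $a\in K$. The function $\frac12\|x-\Proj_K(x)\|^2$ has gradient $x-\Proj_K(x)$ \cite{bauschke}.
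\item[(F2)] For convex $f:\R\to\R$, the sets $\partial f(p)$ are compact intervals, uniformly bounded for bounded $p$. If $p(t)\to\hat p$ and $g(t)\in\partial f(p(t))$, the distance from $g(t)$ to $\partial f(\hat p)$ tends to zero \cite[Section 24]{rockafellar}.
\item[(F3)] A feasible problem with a finite convex objective, finitely many affine constraints and a finite optimal value has Lagrange multipliers \cite[Corollary 28.2.2]{rockafellar}.
\item[(F4)] A uniformly continuous, integrable function on $[0,\infty)$ tends to zero (Barbalat's lemma \cite[Lemma 8.2]{khalil}).
\item[(F5)] If $\dot w=-w+r$ with $r$ scalar, measurable and bounded, then $w(t)=e^{-t}w(0)+\int_0^te^{s-t}r(s)\,ds$. Hence $w$ is bounded, and if $r(t)$ approaches a point or a compact interval, so does $w(t)$.
\end{itemize}

\subsection{Network model}
The network is a connected graph with buses $0,\dots,n$ and $m$ arbitrarily oriented lines. Its incidence matrix $C$ maps the bus angles $\theta$ to the angle differences $\theta_e=C\T\theta$, with entry $\theta_i-\theta_j$ on line $i\to j$. Let $\omega$ be the frequency deviation, $P$ the controllable load ($P^l$ in \cite{wang}), and $P^m$ a constant change of power injection. The linearized dynamics are
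\begin{subequations}\label{plant}
\begin{align}
\dot\theta_e&=C\T\omega,\label{theta}\\
M\dot\omega&=P^m-P-D\omega-CB\theta_e.\label{omega}
\end{align}
\end{subequations}
The matrices $B$ and $D$ are diagonal and positive definite. The matrix $M$ is diagonal, with $M_j>0$ at generator buses and $M_j=0$ at load buses. At a load bus, \eqref{omega} thus gives $\omega_j$ as an affine function of $(\theta_e,P)$. Put $L=CBC\T$, so that $\ker L=\ker C\T=\R\mathbf 1$.

\section{Problem Formulation}
This section restates the problem and the controller of \cite{wang} in vector form.

\subsection{Optimization problem}
Let $\phi$ be the vector of virtual angles, and set
\[
z=P-P^m+L\phi,\qquad
A=\begin{bmatrix}C\T\\-C\T\end{bmatrix},\qquad
b=\begin{bmatrix}\overline\theta\\-\underline\theta\end{bmatrix},\qquad
\Omega_j=[\underline P_j,\overline P_j],\qquad \Omega=\prod\nolimits_j\Omega_j .
\]
The line limits $\underline\theta\le C\T\phi\le\overline\theta$ read $A\phi\le b$, and the dispatch problem is
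\begin{equation}\label{olc}
\min_{P,\phi}\ f(P)=\sum\nolimits_j f_j(P_j)\qquad\text{s.t.}\quad z=0,\quad P\in\Omega,\quad A\phi\le b.
\end{equation}

\begin{assumption}\label{convex}
Every $f_j:\R\to\R$ is strictly convex, but not necessarily differentiable.
\end{assumption}

\begin{assumption}\label{feasible}
Problem \eqref{olc} has a feasible point.
\end{assumption}

\subsection{Controller design}
Stack the line variables of \cite{wang} as $\psi=(\varphi^+,\varphi^-)$ and $\eta=(\eta^+,\eta^-)$. The controller \cite[Eq.~(11)]{wang} is
\begin{subequations}\label{ctrl}
\begin{align}
\dot d&=-d+P+\omega-g-z-\mu,\qquad g_j\in\partial f_j(P_j),\label{d}\\
\dot\mu&=z,\label{mu}\\
\dot\phi&=-L(\mu+z)-A\T\eta,\label{phi}\\
\dot\psi&=-\psi+\eta+A\phi-b,\label{psi}\\
P&=\Proj_\Omega(d),\qquad \eta=\Proj_{\R^{2m}_+}(\psi).\label{out}
\end{align}
\end{subequations}
Define the state and the output by
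\[
x=(\theta_e,d,\phi,\omega,\mu,\psi),\qquad y=(\theta_e,P,\phi,\omega,\mu,\eta).
\]
Then $y=\Proj_K(x)$, where $K$ is given by $P\in\Omega$ and $\eta\ge0$, all other coordinates being free. A \emph{trajectory} is a locally absolutely continuous function $x(t)$, $t\ge0$, that satisfies \eqref{plant}, \eqref{ctrl} almost everywhere for some choice of subgradients $g(t)$. An \emph{equilibrium} is a constant trajectory.

\begin{remark}[Subgradients at the load limits]\label{selection}
Only for the convergence of $d$, we use the following condition.
\begin{itemize}
\item[(S)] For each $j$, $g_j(t)$ takes one fixed value whenever $d_j(t)>\overline P_j$, and one fixed value whenever $d_j(t)<\underline P_j$.
\end{itemize}
It holds for any cost if $g_j$ is a function of $P_j$. It holds for any choice of subgradients if each $f_j$ is differentiable at $\underline P_j$ and $\overline P_j$. It places no restriction on kinks between the limits.
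\end{remark}

\section{Optimality and Convergence}
We first describe the equilibria and then show that trajectories approach them.

\subsection{Optimality}
The next result and its argument are those of \cite[Theorem 1]{wang}. We include it to identify the limit. The convergence proof does not use it.

\begin{theorem}\label{optimality}
Under Assumptions \ref{convex} and \ref{feasible}, every equilibrium $x^*$ has the following properties.
\begin{enumerate}
\item $\omega^*=0$.
\item $(P^*,\phi^*)$ solves \eqref{olc}, and $(\mu^*,\eta^*)$ solves its dual.
\item $\theta_e^*=C\T\phi^*$, and hence $\underline\theta\le\theta_e^*\le\overline\theta$.
\item $P^*$ and $\theta_e^*$ are the same for all equilibria, and so is $\phi^*$ up to a multiple of $\mathbf 1$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) By \eqref{theta} and \eqref{mu}, $\omega^*\in\R\mathbf 1$ and $z^*=0$. Summing \eqref{omega} gives $\mathbf 1\T D\omega^*=-\mathbf 1\T z^*=0$, so $\omega^*=0$.

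2) The other equations give $-g^*-\mu^*=d^*-P^*\in N_\Omega(P^*)$, $L\mu^*+A\T\eta^*=0$ and $A\phi^*-b=\psi^*-\eta^*\in N_{\R_+^{2m}}(\eta^*)$. Together with $z^*=0$, these are the KKT conditions of \eqref{olc}.

3) Equation \eqref{omega} and $z^*=0$ give $L(\theta^*-\phi^*)=0$.

4) Strict convexity determines $P^*$, and then $z^*=0$ determines $C\T\phi^*$.
\end{proof}

\subsection{Convergence}
Split $y=(u,v)$ into $u=(\theta_e,P,\phi)$ and $v=(\omega,\mu,\eta)$. The function
\[
H(u,v)=f(P)+\tfrac12\|z\|^2+\mu\T z+\eta\T(A\phi-b)+\omega\T(P^m-P-CB\theta_e)-\tfrac12\omega\T D\omega
\]
is continuous, convex in $u$ and concave in $v$. With $E=\operatorname{diag}(B,I,I,M,I,I)$, the closed loop \eqref{plant}, \eqref{ctrl} reads
\begin{equation}\label{flow}
E\dot x=y-x+\begin{bmatrix}-h\\ \nabla_vH(u,v)\end{bmatrix},\qquad
h=\begin{bmatrix}-BC\T\omega\\ g+z+\mu-\omega\\ L(\mu+z)+A\T\eta\end{bmatrix}\in\partial_uH(u,v).
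\end{equation}
For \emph{any} $a=(u_a,v_a)\in K$, define the gap and the energy
\[
G(y,a)=H(u,v_a)-H(u_a,v),\qquad V_a(x)=\tfrac12\|x-a\|_E^2-\tfrac12\|x-\Proj_K(x)\|^2.
\]
Note that $G(y,a)=-G(a,y)$. Since $x$ and $y$ differ only in the $d$ and $\psi$ coordinates, $E(x-y)=x-y$. Hence (F1) gives $\nabla V_a(x)=E(y-a)$ and
\begin{equation}\label{size}
V_a(x)=\tfrac12\|y-a\|_E^2+(x-y)\T(y-a)\ \ge\ \tfrac12\|y-a\|_E^2.
\end{equation}
Along a trajectory we abbreviate $V_a(x(t))$ to $V_a(t)$.

\begin{lemma}\label{gap}
Under Assumptions \ref{convex} and \ref{feasible}, the following statements hold.
\begin{enumerate}
\item For every trajectory, every $a\in K$ and all $t,T\ge0$,
\begin{equation}\label{key}
V_a(t+T)+\int_0^T G(y(t+s),a)\,ds\ \le\ V_a(t).
\end{equation}
\item There is $y^\circ\in K$ such that $G(\cdot,y^\circ)\ge0$ on $K$, and $G$ vanishes on $Z\times Z$, where $Z=\{y\in K: G(y,y^\circ)=0\}$.
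\end{enumerate}
\end{lemma}

\begin{proof}
1) By \eqref{flow}, (F1) and the convexity and concavity of $H$, almost everywhere
\begin{align*}
\dot V_a&=-(y-a)\T(x-y)+(u_a-u)\T h+(v-v_a)\T\nabla_vH(u,v)\\
&\le 0+\big[H(u_a,v)-H(u,v)\big]+\big[H(u,v)-H(u,v_a)\big]=-G(y,a).
\end{align*}
Integration gives \eqref{key}.

2) Problem \eqref{olc} has a solution $(P^\circ,\phi^\circ)$, because its feasible set is compact once we normalize $\phi_0=0$. By (F3), there are $\mu^\circ$ and $\eta^\circ\ge0$ such that this solution minimizes
$\ell(P,\phi)=f(P)+z\T\mu^\circ+(A\phi-b)\T\eta^\circ$
over $\Omega\times\R^{n+1}$, with value $f(P^\circ)$. As $f$ is strictly convex and $\ell-f$ is affine, every minimizer has $P=P^\circ$. For $y^\circ=(C\T\phi^\circ,P^\circ,\phi^\circ,0,\mu^\circ,\eta^\circ)$, substitution gives
\[
G(y,y^\circ)=\big[\ell(P,\phi)-f(P^\circ)\big]+\tfrac12\|z\|^2+\tfrac12\omega\T D\omega+\eta\T(b-A\phi^\circ).
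\]
All four terms are nonnegative on $K$. On $Z$ we therefore have $P=P^\circ$, $z=0$, $\omega=0$ and $\eta\T(A\phi^\circ-b)=0$. The first two equalities give $L\phi=L\phi^\circ$, so $A\phi=A\phi^\circ$. Thus $H(u,v')=f(P^\circ)$ for any two points $(u,v)$ and $(u',v')$ of $Z$, and $G=0$ on $Z\times Z$.
\end{proof}

We can now prove the main result, which is \cite[Theorem 3]{wang} with the role of the subgradient made explicit.

\begin{theorem}\label{main}
Under Assumptions \ref{convex} and \ref{feasible}, every trajectory of \eqref{plant}, \eqref{ctrl} has the following properties.
\begin{enumerate}
\item $x(t)$ and $y(t)$ are bounded.
\item $y(t)$ converges, and the distance from $x(t)$ to the set of equilibria tends to zero.
\item All components of $x(t)$ other than $d(t)$ converge. If (S) holds, then $x(t)\to x^*$ for some equilibrium $x^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
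The seminorm $\|\cdot\|_E$ ignores only the load-bus frequencies. These are affine functions of $(\theta_e,P)$, so they inherit the bounds, Lipschitz estimates and limits obtained below for the other coordinates.

1) By Lemma \ref{gap}, $V_{y^\circ}(t)$ is nonincreasing, so $y$ is bounded by \eqref{size}. Then $g$ is bounded by (F2), and (F5) applied to \eqref{d} and \eqref{psi} bounds $d$ and $\psi$. All right-hand sides of the differential equations are now bounded, so $y$ is also Lipschitz in $t$.

2) Fix a cluster point $\hat y=\lim_k y(t_k)$, where $t_k\to\infty$. We apply \eqref{key} four times.

\emph{Take $a=y^\circ$.} The nonnegative function $G(y(t),y^\circ)$ is integrable and uniformly continuous, so it tends to zero by (F4). Thus all cluster points of $y$, including $\hat y$, lie in $Z$. Since $y$ is bounded and $G$ vanishes on $Z\times Z$, it follows that $G(y(t),\hat y)\to0$.

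\emph{Take $a=\hat y$.} As $x$ is bounded, the identity in \eqref{size} gives $V_{\hat y}(t_k)\to0$. Hence, for each fixed $s\ge0$,
\[
\tfrac12\|y(t_k+s)-\hat y\|_E^2\le V_{\hat y}(t_k+s)\le V_{\hat y}(t_k)+s\sup_{t\ge t_k}|G(y(t),\hat y)|\longrightarrow0 ,
\]
that is, $y(t_k+s)\to\hat y$.

\emph{Take any $a\in K$.} By bounded convergence and $V_a\ge0$, for every $T>0$,
\[
T\,G(\hat y,a)=\lim_{k\to\infty}\int_0^TG(y(t_k+s),a)\,ds\le\sup_{t\ge0}V_a(t)<\infty .
\]
Letting $T\to\infty$ gives $G(\hat y,a)\le0$.

\emph{Take $a=\hat y$ again.} Now $G(y(t),\hat y)=-G(\hat y,y(t))\ge0$, so $V_{\hat y}(t)$ is nonincreasing. It tends to zero along $t_k$, hence as $t\to\infty$. By \eqref{size}, $y(t)\to\hat y$.

It remains to pass from $y$ to $x$. The right-hand sides of \eqref{plant}, \eqref{mu} and \eqref{phi} are continuous functions of $y$, so they converge. Their limits are zero, because they are derivatives of bounded functions. Let $c$ be the limit of $P+\omega-z-\mu$. Applying (F5) to \eqref{psi}, and (F2) and (F5) to \eqref{d}, gives
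\begin{equation}\label{hidden}
\psi(t)\to\hat\eta+A\hat\phi-b,\qquad \operatorname{dist}\big(d_j(t),\,c_j-\partial f_j(\hat P_j)\big)\to0 .
\end{equation}
Every cluster point of $x$ has output $\hat y$ and, by \eqref{hidden}, makes \eqref{d} and \eqref{psi} stationary as well. It is therefore an equilibrium. Since $x$ is bounded, it approaches the set of equilibria.

3) Both $y$ and $\psi$ converge, so only $d$ is left. Assume (S), and suppose that some $d_j$ does not converge. Its cluster points then fill a nondegenerate interval. They all project to $\hat P_j$, so at most one of them lies in $\Omega_j$. Hence $d_j$ crosses some nondegenerate compact interval $J$, disjoint from $\Omega_j$, in both directions at arbitrarily late times. By (S), there is a constant $\gamma$ such that $\dot d_j=\gamma-d_j+o(1)$ for almost all $t$ with $d_j(t)\in J$. Shrink $J$ so that $\gamma\notin J$. For large $t$, $\dot d_j$ then has one fixed sign while $d_j\in J$, a contradiction. So $x(t)$ converges, and its limit is an equilibrium by 2).
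\end{proof}

\begin{remark}[Bus angles]
As in \cite{wang}, the model \eqref{plant} determines the angles relative to a reference bus, and these converge with $\theta_e$. If absolute angles are defined by $\dot\theta=\omega$, they converge too, since \eqref{omega} and \eqref{mu} show that $\mathbf 1\T(D\theta+M\omega+\mu)$ is constant.
\end{remark}

\section{Case study}
\subsection{Test system}
We show that (S) cannot be deleted from Theorem \ref{main}. Take two buses joined by one line, with $B=1$, $\overline\theta=-\underline\theta=1$, $P^m=0$ and any admissible $M$ and $D$. Let
\[
f_0(p)=f_1(p)=p^2+|p|,\qquad \Omega_0=[-1,1],\qquad \Omega_1=[0,1].
\]
Assumptions \ref{convex} and \ref{feasible} hold. The cost at bus $1$ has a kink at the lower load limit, where $\partial f_1(0)=[-1,1]$.

\subsection{A trajectory without a limit}
Set $\theta_e=0$, $\omega=\mu=\phi=0$, $\psi=-\mathbf 1$, $d_0=g_0=0$ and
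\[
d_1(t)=\frac{\sin t-2}{4},\qquad g_1(t)=\frac{2-\sin t-\cos t}{4}\in[-1,1].
\]
Since $d_1<0$, we have $P=0$, $\eta=0$ and $z=0$ at all times. At bus $1$, equation \eqref{d} reads $\dot d_1=-d_1-g_1$, which holds. Every other differential equation reads $0=0$. So this is a trajectory, and $d_1$ has no limit.

The state moves forever within the set of equilibria, while the output stays constant and optimal. Under a free choice of subgradients, this contradicts the third assertion of \cite[Theorem 3]{wang}, and also the step of its proof that infers $\dot d=0$ on the invariant set. No physical quantity is affected.

\section{Conclusion}
For the linearized network with strictly convex costs and a feasible dispatch problem, the controller of \cite{wang} drives frequencies, flows, loads and multipliers to an optimal point, whatever subgradients it uses. The proof rests on the single inequality \eqref{key}, whose repeated use replaces the invariance principle and the study of the invariant set. The auxiliary variable $d$ converges as well when the subgradient at each load limit is fixed, and it may fail to converge otherwise.

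\end{document}
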